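# Learned trees suffice: global convergence of perturbed estimation of distribution algorithms with truncation selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimation of distribution algorithms (EDAs) replace the selected population by a simple probabilistic model, and this approximation can lead them to a suboptimal solution. A basic question is how complex the model must be to prevent this. This paper answers the question for EDAs with infinite populations and truncation selection whose estimated log-odds receive independent random perturbations of any sufficiently small amplitude. We prove that, if a maximum likelihood tree is learned at each generation, the population almost surely becomes concentrated on the global optimum after finitely many generations. This holds for every injective function on $\{0,1\}^n$ and every initial distribution that gives positive probability to the optimum. It extends to a broad class of Bayesian network learners and has a counterpart for large finite populations. In contrast, a fixed network needs all $n(n-1)/2$ arcs to provide this guarantee, and no learner limited to $n-2$ arcs provides it. The guarantee for trees also fails if the perturbation is removed or if tournament selection is used. The results are qualitative and do not bound the running time.

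**Keywords:** Estimation of distribution algorithms; Structure learning; Global convergence; Factorizations; Neighborhood systems

## 1. Introduction

Estimation of distribution algorithms (EDAs) [1,2] optimize a function by repeatedly selecting good solutions, learning a probabilistic model from them and sampling that model. Selection always favors the optimum, but the model is only an approximation, and it can take from the optimum more probability than selection has added. When this happens systematically, the problem deceives the algorithm and a larger population does not help. Knowing which models can be deceived is therefore a central issue in the field.

The classical answers concern infinite populations. An EDA whose model reproduces the selected distribution exactly converges to the optimum [3], but such a model has $2^n-1$ parameters. For smaller models, global convergence has been studied for additively decomposable functions, with a factorization matched to the decomposition [3–7]. On general functions, simple fixed factorizations have stable suboptimal fixed points [8]. Guarantees for general functions have been obtained by changing the update, either slowing it down so that the optimum is eventually sampled [9] or correcting the model with importance weights [10]. A survey can be found in [11].

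The closest work is that of Echegoyen, Santana, Mendiburu and Lozano [12], who classify the behaviors of EDAs with a fixed Bayesian network over all injective functions. They associate a neighborhood system with certain chordal factorizations and relate its local optima to the limits of the algorithm. Their simulations on three variables suggest that one incomplete model, the V-structure, guarantees convergence to the optimum on every function. This raises a general question: can a small model be free of deception on *all* problems?

We show that the answer is negative for every fixed incomplete structure, and positive for a tree that is learned during the search. The positive result assumes that: i) the function is injective on $\{0,1\}^n$, ii) the population is infinite and initially contains the optimum, iii) selection is by truncation, and iv) the estimated log-odds receive a small random perturbation, whose amplitude can be arbitrarily close to zero. Unlike mutation, this perturbation only multiplies each probability by a factor close to one.

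The contributions are as follows. Firstly, we extend the neighborhood system of [12] to all Bayesian networks and prove that its local optima are exactly the stable point masses of an EDA with a fixed structure, under truncation or tournament selection (Theorem 1). This refutes the suggestion about the V-structure. Secondly, we prove the main result: under assumptions i)–iv), every structure learner with two simple properties leads to the optimum almost surely (Theorem 2). One such learner is the Chow–Liu algorithm [13], introduced into EDAs in [14], whose models have $2n-1$ parameters. To the best of our knowledge, this is the first global convergence theorem for an EDA with a learned sparse structure that assumes no decomposition of the function. Thirdly, we transfer the result to large finite populations (Theorem 3), where it covers the estimation of Bayesian networks algorithm (EBNA) with the BIC score [15] and perturbed parameters. Finally, we show that no way of choosing trees gives this guarantee under tournament selection (Theorem 4).

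Section 2 fixes the notation and Section 3 describes the algorithm. Section 4 introduces the neighborhood system. Section 5 analyzes populations dominated by one solution, and Section 6 proves global convergence. Section 7 discusses the assumptions and Section 8 concludes.

## 2. Background

### 2.1. Optimization problems

Let $\mathcal X=\{0,1\}^n$ with $n\ge2$, and let $f:\mathcal X\to\mathbb R$ be injective, with maximizer $x^*$. The algorithms only use the ranking induced by $f$, which we describe by the *height*

$$r(y)=|\{z:f(z)\le f(y)\}|\in\{1,\dots,2^n\}.$$

We write $B(x)$ for the set of solutions better than $x$ and $\delta_x$ for the point mass at $x$. Entropy and Kullback–Leibler divergence are denoted by $H$ and $\mathrm{KL}$. Logarithms are natural, $0\log0=0$, and $\|\cdot\|$ is the maximum norm.

### 2.2. Factorizations given by Bayesian networks

A *structure* $G$ is a directed acyclic graph on $\{1,\dots,n\}$, with parent sets $Pa_i$. A *row* is a pair $(i,a)$, where $a$ is a configuration of the parents of $i$. A solution $y$ *uses* this row if $y_{Pa_i}=a$. A *table* $\theta$ gives, for every row, the probability $\theta_{i,a}=\theta_i(1\mid a)=1-\theta_i(0\mid a)$. It defines the distribution

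$$P_{G,\theta}(y)=\prod_{i=1}^n\theta_i(y_i\mid y_{Pa_i}).\tag{1}$$

The table *fits* a distribution $s$ if, for every row,

$$\theta_{i,a}\;s(X_{Pa_i}=a)=s(X_i=1,\ X_{Pa_i}=a).\tag{2}$$

Rows of probability zero may be filled arbitrarily. If $\theta$ fits $s$, every factor in Eq. (1) is at least $s(y)$. The fitting tables minimize $\mathrm{KL}(s\|P_{G,\theta})$, and the minimum is

$$\mathrm{err}_G(s)=\sum_{i=1}^nH_s(X_i\mid X_{Pa_i})-H(s).\tag{3}$$

A *perturbation* $\xi$ adds a real number to the log-odds of each row. The perturbed table is

$$\theta^\xi_{i,a}=\frac{\theta_{i,a}e^{\xi_{i,a}}}{1-\theta_{i,a}+\theta_{i,a}e^{\xi_{i,a}}}.\tag{4}$$

Each factor in Eq. (1) is thereby multiplied by a number between $e^{-\|\xi\|}$ and $e^{\|\xi\|}$. In particular, the support does not change.

## 3. EDAs with infinite populations

### 3.1. The algorithm and the population

As in [3,8,12], an infinite population is a probability distribution on $\mathcal X$. Algorithm 1 has a selection operator $\phi$, a learning rule and an amplitude $\varepsilon\in[0,1]$. With a fixed structure and $\varepsilon=0$, it is the scheme studied in [12].

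> **Algorithm 1.** Given $p_0$, repeat for $t=0,1,2,\dots$
>
> 1. Select: $s_t=\phi(p_t)$.
> 2. Learn a structure $G_t$ and a table $\theta_t$ that fits $s_t$.
> 3. Draw the entries of $\xi_t$ uniformly from $[-\varepsilon,\varepsilon]$, independently of each other and of the past.
> 4. Set $p_{t+1}=P_{G_t,\theta_t^{\xi_t}}$.

The learning rule may be randomized and may depend measurably on the whole history. Thus, nothing is assumed about how ties between structures are resolved.

### 3.2. Selection

*Truncation selection* with ratio $\tau\in(0,1)$ keeps the best fraction $\tau$ of the population. For real $c$, define

$$w_c(y)=\min\{1,\max\{0,\,r(y)-c\}\}.$$

The mean $E_pw_c$ is continuous and non-increasing in $c$. The *level* of $p$ and the selected distribution are

$$c(p)=\max\{c:E_pw_c\ge\tau\},\qquad \phi(p)(y)=\frac{p(y)\,w_{c(p)}(y)}{\tau}.\tag{5}$$

Equivalently, $\phi(p)(r\ge j)=\min\{1,p(r\ge j)/\tau\}$ for every $j$, so $\phi$ is continuous. If $p_0(x^*)>0$, then $s_t(x^*)>0$ for all $t$. If $s_t=\delta_{x^*}$, then all later populations equal $\delta_{x^*}$.

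For comparison, we also consider *tournament selection* of size $M\ge2$, in which $\phi(p)$ is the distribution of the best of $M$ independent samples from $p$. Selection is by truncation unless stated otherwise.

### 3.3. Approximation

The main result requires two properties of the learning rule.

- **Property 1 (No regression).** The new structure describes the selected population at least as well as the previous structure: $\mathrm{err}_{G_t}(s_t)\le\mathrm{err}_{G_{t-1}}(s_t)$ for $t\ge1$.

- **Property 2 (Informative parents).** The structure $G_t$ has a topological order in which $H_{s_t}(X_j\mid X_{Pa_j})\le H_{s_t}(X_j\mid X_i)$ whenever $i$ precedes $j$.

Both hold if $G_t$ minimizes $\mathrm{err}_G(s_t)$ among the structures with at most $d$ parents per variable, for any fixed $d\ge1$. Indeed, replacing $Pa_j$ by an earlier variable $i$ gives another such structure. For $d=1$, the Chow–Liu algorithm [13] finds a minimizer, which is a tree with $n-1$ arcs.

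The following consequence of Property 1 is the expectation–maximization argument of Dayan and Hinton [16]. It was applied to truncation selection by Akimoto and Ollivier [17].

**Lemma 1.** *Under Property 1, the unperturbed model $q_t=P_{G_t,\theta_t}$ satisfies $E_{q_t}w_{c(p_t)}\ge\tau$ for $t\ge1$.*

**Proof.** Since $p_t$ factorizes according to $G_{t-1}$, we have $\mathrm{KL}(s_t\|q_t)\le\mathrm{err}_{G_{t-1}}(s_t)\le\mathrm{KL}(s_t\|p_t)$. Hence $E_{s_t}\log(q_t/p_t)\ge0$. Jensen's inequality and Eq. (5) give $1\le E_{s_t}[q_t/p_t]\le E_{q_t}w_{c(p_t)}/\tau$. □

## 4. Factorizations and neighborhood systems

**Definition 1.** Let $x,y\in\mathcal X$. A variable $i$ is a *source* of $y$ with respect to $x$ if $y_i\ne x_i$ and $y_{Pa_i}=x_{Pa_i}$. The number of sources is denoted by $D_G(x,y)$. We call $y$ a *neighbor* of $x$ if $D_G(x,y)=1$, and we call $x$ a *local optimum for $G$* if it has no better neighbor.

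Every $y\ne x$ has at least one source. For a chordal factorization, $D_G$ is the distance of [12, Eq. (19)]: the number of cliques on which $x$ and $y$ differ, minus the number of separators on which they differ. To see this, orient the graph by listing the residual sets in a running intersection order. A residual set then contains one source if the solutions differ on its clique but not on its separator, and none otherwise.

Table 1 illustrates the meaning of $D_G$. When $x$ dominates the population, each source costs a small factor. Only a neighbor can keep its share of the population through the approximation step.

**Table 1.** Probability of $y=(1,1,1)$ after fitting $(1-\beta)\delta_x+\beta\delta_y$, with $x=(0,0,0)$.

| Model | Arcs | $D_G(x,y)$ | $P_{G,\theta}(y)$ |
|---|---|---|---|
| Univariate | none | 3 | $\beta^3$ |
| Arc | $1\to2$ | 2 | $\beta^2$ |
| V-structure | $1\to3\leftarrow2$ | 2 | $\beta^2$ |
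| Chain | $1\to2\to3$ | 1 | $\beta$ |

The next theorem extends the stability analysis of Zhang [8] to arbitrary Bayesian networks. It also confirms the observation in [12] that local optima are attractive.

**Theorem 1.** *Consider Algorithm 1 with truncation or tournament selection.*

*(a) If $x$ is a local optimum for every structure that the learning rule can return, then, for every $\varepsilon\in[0,1]$, all runs starting sufficiently close to $\delta_x$ remain close to it and converge to it.*

*(b) If the structure $G$ is fixed and $\varepsilon=0$, then $\delta_x$ is asymptotically stable if and only if $x$ is a local optimum for $G$.*

**Proof.** (a) Let $\alpha_t=1-s_t(x)\le1/2$. In each row used by $x$, the fitted probability of departing from $x$ is at most $\alpha_t/(1-\alpha_t)\le2\alpha_t$. Hence

$$p_{t+1}(y)\le(2e\alpha_t)^{D_{G_t}(x,y)}.\tag{6}$$

It follows that $1-p_{t+1}(x)=O(\alpha_t)$ and $p_{t+1}(B(x))=O(\alpha_t^2)$. For small $\alpha_t$, truncation gives $\alpha_{t+1}=p_{t+1}(B(x))/\tau$. A tournament is won by $x$ unless it contains a better solution or does not contain $x$, so it gives

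$$\alpha_{t+1}\le Mp_{t+1}(B(x))+(1-p_{t+1}(x))^M.$$

In both cases $\alpha_{t+1}=O(\alpha_t^2)$. Since $\alpha_0\to0$ as $p_0\to\delta_x$, the claim follows.

(b) By (a), it remains to treat a solution $x$ with a better neighbor $y$. Any table that fits $(1-\beta)\delta_x+\beta\delta_y$, with $0<\beta<1$, reproduces this distribution exactly. The unique source contributes the factor $1-\beta$ to $x$ and $\beta$ to $y$, and all their other factors equal one. Selection maps $\beta$ to $\min\{1,\beta/\tau\}$ or to $1-(1-\beta)^M$. Therefore, runs starting arbitrarily close to $\delta_x$ converge to $\delta_y$. □

**Corollary 1.** *In the setting of Theorem 1(a), suppose that the structure is fixed and incomplete, or that every structure returned has at most $n-2$ arcs. Then, for some injective function, all runs from a non-empty open set of initial distributions converge to a suboptimal solution.*

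**Proof.** We choose the second best solution $x$ so that $D_G(x,x^*)\ge2$. In the first case, let it differ from $x^*$ in exactly two non-adjacent variables. In the second case, let it differ in all the variables, at least two of which have no parents. □

For instance, the V-structure of Table 1 is trapped near $(0,0,0)$ when the two best solutions are $(1,1,0)$ and $(0,0,0)$, in that order.

## 5. Populations dominated by one solution

Any two distinct solutions are neighbors in some tree. However, the learner must serve all the better solutions with a single structure, and that structure may make none of them a neighbor. This section develops the tools to follow the algorithm in such a situation.

### 5.1. The model at leading order

Fix $x\ne x^*$ and write $B=B(x)$. We consider selected distributions of the form

$$s=(1-\beta)\delta_x+\beta Q,\qquad \beta>0,\quad Q\text{ a distribution on }B.\tag{7}$$

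We relabel the values of the variables so that $x=(0,\dots,0)$. This only changes the signs of some perturbations. A solution is identified with the set of its ones, $Y$ denotes a random such set, and $D_G(y)=D_G(x,y)$. Thus, $i$ is a source of $y$ when $i\in y$ and $y\cap Pa_i=\emptyset$. The rows $(i,a)$ with $a\neq\emptyset$ are called *inner rows*.

Given $u\in[0,\infty)^n$ and a table $v$ on the inner rows, define

$$\mu_{u,v}(y)=\prod_{i\text{ source of }y}u_i\prod_{i:\,y\cap Pa_i\ne\emptyset}v_i(y_i\mid y\cap Pa_i).\tag{8}$$

The pair $(u,v)$ *fits* a distribution $Q$ on non-empty sets if $u_i=Q(i\text{ is a source of }Y)$ for all $i$, and $v$ satisfies Eq. (2) for $Q$. Each of the at most $n$ factors in Eq. (8) then lies between $Q(y)$ and 1, so

$$Q(y)^n\le\mu_{u,v}(y)\le1.\tag{9}$$

For a fitting pair, let $J_i=\sum_{a\neq\emptyset}Q(Y\cap Pa_i=a)\,H_Q(X_i\mid Y\cap Pa_i=a)$, and put

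$$\begin{aligned}K_G(Q)&=E_QD_G=\sum_iu_i\ \ge1,\\ \Psi_G(Q)&=E_Q\log\frac{\mu_{u,v}}{Q}=H(Q)+\sum_i(u_i\log u_i-J_i).\end{aligned}\tag{10}$$

Both are continuous, bounded functions of $Q$. For $s$ as in Eq. (7), we also write

$$L=1+\log(1/\beta),\qquad\Delta_G(s)=\mathrm{err}_G(s)/\beta.$$

If $\theta$ fits $s$, its inner part $v$ and the source probabilities $u$ of $Q$ form a pair that fits $Q$. We perturb $v$ as in Eq. (4) and set $u_i^\xi=u_ie^{\xi_{i,\emptyset}}$.

**Lemma 2.** *Let $\theta$ fit a distribution of the form (7), with associated pair $(u,v)$, and let $\|\xi\|\le1$. As $\beta\to0$, with constants depending only on $n$,*

$$P_{G,\theta^\xi}(y)=\beta^{D_G(y)}\mu_{u^\xi,v^\xi}(y)\,(1+O(\beta)),\tag{11}$$

$$H_s(X_i\mid X_{Pa_i})=\beta\,(Lu_i-u_i\log u_i+J_i)+O(\beta^2),\tag{12}$$

$$\Delta_G(s)=L\,(K_G(Q)-1)-\Psi_G(Q)+O(\beta).\tag{13}$$

**Proof.** The row $(i,\emptyset)$ has probability $z\in[1-\beta,1]$ under $s$, and $\theta_{i,\emptyset}=\beta u_i/z$. Hence $\theta^\xi_{i,\emptyset}=\beta u_i^\xi(1+O(\beta))$, which gives Eq. (11). This row contributes

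$$-\beta u_i\log\frac{\beta u_i}{z}-(z-\beta u_i)\log\Big(1-\frac{\beta u_i}{z}\Big)=\beta(Lu_i-u_i\log u_i)+O(\beta^2)$$

to the conditional entropy, and the inner rows contribute $\beta J_i$. This proves Eq. (12). Eq. (13) follows from Eq. (3) and $H(s)=\beta L+\beta H(Q)+O(\beta^2)$. □

According to Eq. (13), reducing the error means, at leading order, reducing the mean number of sources of the better solutions.

For fixed $G$ and an integer $k\ge1$, let $B_k=\{y\in B:D_G(y)=k\}$ and $Z(u,v)=\sum_{y\in B_k}\mu_{u,v}(y)$. When $Z(u,v)>0$, let $R(u,v)$ be the distribution on $B_k$ proportional to $\mu_{u,v}$.

**Lemma 3.** *(a) If $(u,v)$ fits a distribution $Q$ on $B_k$, then $\Psi_G(Q)\le\log Z(u,v)$, with equality only if $Q=R(u,v)$.*

*(b) If $\sum_iu_i=k$ and $Z(u,v)>0$, then $\Psi_G(R(u,v))\ge\log Z(u,v)$, with equality only if $(u,v)$ fits $R(u,v)$.*

**Proof.** Part (a) follows from $\Psi_G(Q)=\log Z(u,v)-\mathrm{KL}(Q\|R(u,v))$. For (b), let $(\hat u,\hat v)$ fit $R=R(u,v)$, so that $\sum_i\hat u_i=k$. Then

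$$\Psi_G(R)-\log Z(u,v)=k\,\mathrm{KL}\Big(\frac{\hat u}k\Big\|\frac uk\Big)+\sum_{(i,a)\text{ inner}}R(Y\cap Pa_i=a)\,\mathrm{KL}\big(\hat v_i(\cdot\mid a)\,\|\,v_i(\cdot\mid a)\big),$$

where rows of probability zero are omitted. All the terms are non-negative, and they all vanish only if $(u,v)$ fits $R$. □

### 5.2. Growth of the better solutions

Once the better solutions are modeled accurately, they remain so while their mass grows geometrically, however small it is at first.

**Lemma 4.** *There are $\kappa,\beta_0,\varepsilon_0\in(0,1)$, depending only on $n$ and $\tau$, with the following property. Let $s$ have the form (7), with $\beta\le\beta_0$ and $\Delta_G(s)\le\kappa$. Let $\theta$ fit $s$, let $\|\xi\|\le\varepsilon_0$, and put $p'=P_{G,\theta^\xi}$ and $s'=\phi(p')$. Then:*

*(a) $p'(B)\ge\tau(1-p'(x))$;*

*(b) $s'$ has the form (7), with the same $x$ and with $\beta'\ge\beta/\sqrt\tau$;*

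*(c) $\Delta_G(s')\le\kappa$.*

**Proof.** Fix $0<\kappa<\min\{2^{-n^2},\frac12\log(1/\tau)\}$. If no $\beta_0$ and $\varepsilon_0$ work, there are counterexamples with $\beta_m\to0$ and $\xi_m\to0$. Along a subsequence, the ranking, $x$ and $G$ are constant, $Q_m\to Q$, and the associated pairs converge to a pair $(u,v)$ that fits $Q$. By Eq. (13), $K_G(Q)=1$ and $\Psi_G(Q)\ge-\kappa$.

The restriction $\mu$ of $\mu_{u,v}$ to the neighbors of $x$ is a probability distribution, and $(u,v)$ fits it. Indeed, $\mu$ is generated as follows. Choose one source $i$ with probability $u_i$, and visit the other variables in topological order. Include a variable according to $v$ if one of its parents has been included, and exclude it otherwise.

We use Lemma 3 with $k=1$, so that $Z=\mu(B)$ and $R=\mu(\cdot\mid B)$. It gives $Z\ge e^{-\kappa}>\sqrt\tau$. By Eq. (11),

$$p'_m(B)/\beta_m\to Z,\qquad(1-p'_m(x))/\beta_m\to1.$$

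For large $m$, truncation therefore yields the form (7), with $\beta'_m=p'_m(B)/\tau$ and $Q'_m=p'_m(\cdot\mid B)$, and both (a) and (b) hold. Hence (c) must fail.

Eq. (11) also gives $Q'_m\to R$ and $K_G(Q'_m)=1+O(\beta_m)$. By Eq. (13), $\Delta_G(s'_m)\to-\Psi_G(R)$. Consequently,

$$-\kappa\ge\Psi_G(R)\ge\log Z\ge-\kappa.$$

Thus $Z=e^{-\kappa}$ and, by Lemma 3(b), $(u,v)$ fits $R$. The fitting equations are affine in the distribution, so $(u,v)$ also fits

$$R^\circ=\frac{\mu-ZR}{1-Z}=\mu(\cdot\mid\mathcal X\setminus B).$$

Choose $y$ with $R^\circ(y)\ge2^{-n}$. By Eq. (9), $2^{-n^2}\le\mu(y)\le1-Z<\kappa$, which contradicts the choice of $\kappa$. □

## 6. Global convergence

We can now state the main result. The constant $\varepsilon_0$ is that of Lemma 4.

**Theorem 2.** *For every $n\ge2$ and $\tau\in(0,1)$ there is $\varepsilon_0>0$ with the following property. Run Algorithm 1 with truncation ratio $\tau$, amplitude $0<\varepsilon\le\varepsilon_0$ and a learning rule satisfying Properties 1 and 2, such as the Chow–Liu algorithm. Then, for every injective $f$ and every $p_0$ with $p_0(x^*)>0$, almost surely $p_t=\delta_{x^*}$ for all sufficiently large $t$.*

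The proof occupies Sections 6.1–6.4. We suppose that the conditional probability of success can be arbitrarily small, and examine the most favorable situations in which this occurs. In these, a single solution $x$ dominates the population. The better solutions have also concentrated on a single one, which the learner has made a neighbor of $x$. Lemma 4 then gives a contradiction.

### 6.1. Failing sequences

A run is *successful* if $s_t=\delta_{x^*}$ for some $t$. A *stage* $\sigma$ is a history that starts at $p_0$, obeys Algorithm 1 and Properties 1 and 2, and ends just after step 2 of a generation $t\ge1$. It determines a current population $p$, level $c=c(p)$, selected distribution $s$, structure $G$ and table $\theta$. A *successor* extends the stage by one generation.

Let $h(\sigma)$ be the probability of success when the run continues from $\sigma$. Then $h(\sigma)$ is the mean of $h$ over the successors of $\sigma$. By Lévy's zero–one law, $h$ converges almost surely along the run to the indicator of success. It is therefore enough to prove that $\inf_\sigma h(\sigma)>0$. **We assume from now on that this infimum is zero.**

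A sequence of stages $(\sigma_m)$ is *failing* if $h(\sigma_m)\to0$, its structure is constant, and $c_m$, $s_m$ and $\theta_m$ converge. The stages need not belong to the same run. By compactness, every sequence with $h(\sigma_m)\to0$ has a failing subsequence.

**Lemma 5.** *Let $(\sigma_m)$ be failing and let $\|\xi\|\le\varepsilon$. After passing to a subsequence, there are successors $\sigma'_m$ of $\sigma_m$, produced by perturbations $\xi_m\to\xi$, that form a failing sequence.*

**Proof.** Let $\pi(\rho)>0$ be the probability that the perturbation lies within distance $\rho$ of $\xi$. The mean of $h$ over the successors, conditional on this event, is at most $h(\sigma_m)/\pi(\rho)$. Choose a successor in this event whose value does not exceed that bound. Let $\rho=\rho_m$ tend to zero so slowly that $h(\sigma_m)/\pi(\rho_m)\to0$, and extract a subsequence. □

We call $(\sigma'_m)$ a *$\xi$-successor sequence* and mark its data with primes. By a diagonal argument, the limits of the levels of failing sequences form a compact set. Let $c^*$ be its maximum. A failing sequence is *critical* if $c_m\to c^*$.

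### 6.2. Reduction to a single solution

**Lemma 6.** *There is a solution $x\ne x^*$ with $w_{c^*}(x)=\tau$ such that, for every critical sequence, $s_m$ has the form (7) for large $m$, with $\beta_m\to0$. Every $\xi$-successor sequence of a critical sequence is critical.*

**Proof.** Take a critical sequence with structure $G$ and $\theta_m\to\theta$. Let $F(\eta)$ be the mean of $w_{c^*}$ under $P_{G,\eta}$. Lemma 1 gives $F(\theta)\ge\tau$.

Suppose that $F(\theta^\xi)>\tau$ for some $\|\xi\|\le\varepsilon$. The populations of a $\xi$-successor sequence converge to $P_{G,\theta^\xi}$. For some $\gamma>0$, they eventually give $w_{c^*+\gamma}$ a mean larger than $\tau$. Their levels are then at least $c^*+\gamma$, which is impossible. Hence $F(\theta^\xi)\le\tau=F(\theta)$ for all $\|\xi\|\le\varepsilon$.

Keep fixed the entries of $\theta$ that equal 0 or 1. As a function of the remaining entries, $F$ has an interior local maximum at $\theta$. It is a polynomial that is affine in each entry, so it is harmonic, and the maximum principle shows that it is constant. For any $y$ in the support of $P_{G,\theta}$, the remaining entries can be chosen so that the model becomes $\delta_y$. Thus $w_{c^*}(y)=\tau$ on the whole support.

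Since $0<\tau<1$, this equation determines a unique solution $x$, of height $c^*+\tau$. Therefore $P_{G,\theta}=\delta_x$. As $\theta$ fits $\lim s_m$, that limit is also $\delta_x$. For large $m$ we have $c_m>r(x)-1$, so $s_m$ vanishes on the solutions worse than $x$. If $x=x^*$, this would give $h(\sigma_m)=1$. Hence $x\ne x^*$, and $\beta_m\ge s_m(x^*)>0$.

Finally, any successor sequence has $p'_m\to\delta_x$. Since $w_c(x)>\tau$ for $c<c^*$ and $w_c(x)<\tau$ for $c>c^*$, its levels converge to $c^*$. □

### 6.3. The distribution of the better solutions

We use the notation of Section 5 for this solution $x$. Passing to subsequences, we assume that $Q_m$ converges in every critical sequence considered. The *profile* of the sequence is $(G,Q,v)$, where $Q=\lim Q_m$ and $v$ is the limit of the inner parts of the tables. Together with the source probabilities $u$ of $Q$, it gives a pair $(u,v)$ that fits $Q$.

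The profiles form a non-empty compact set, again by a diagonal argument. Let $k$ be the minimum of $K_G(Q)$ over this set, and call the profiles that attain it *minimal*.

In a successor sequence, $\beta'_m=p'_m(B)/\tau$ and $Q'_m=p'_m(\cdot\mid B)$ for large $m$. Property 1 gives $\Delta_{G'}(s'_m)\le\Delta_G(s'_m)$. Dividing by $L'_m\to\infty$ and using Eq. (13), we obtain

$$k\le K_{G'}(Q')\le K_G(Q').\tag{14}$$

Since $K_G$ is multiplied by $L$ in Eq. (13), we also need the following finer estimate.

**Lemma 7.** *Every critical sequence satisfies $Q_m(D_G<k)=o(1/L_m)$. In particular, $k$ is an integer, and $Q$ is supported on $B_k$ in every minimal profile $(G,Q,v)$.*

**Proof.** Otherwise, there are $\gamma>0$ and $y\in B$ with $D_G(y)<k$ such that $Q_m(y)\ge\gamma/L_m$ along a subsequence. Take a $0$-successor sequence of it. By Eqs. (9) and (11), $p'_m(y)$ is at least a positive constant times $\beta_m^{D_G(y)}L_m^{-n}$. The solutions with more sources than $y$ have total probability $O(\beta_m^{D_G(y)+1})$. Since $\beta_mL_m^n\to0$, they receive no mass from $Q'$. Hence $K_G(Q')\le D_G(y)<k$, contradicting Eq. (14).

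In a minimal profile, $D_G$ has mean $k$ and is at least $k$ on the support of $Q$. It therefore equals $k$ there. □

Given a minimal profile, we call a pair $(\tilde u,\tilde v)$ *admissible* if $\sum_i\tilde u_i=k$ and $(\tilde u,\tilde v)=(u^\xi,v^\xi)$ for some $\|\xi\|\le\varepsilon$. The pair $(u,v)$ is admissible, and $Z(\tilde u,\tilde v)>0$ for every admissible pair by Eq. (9).

**Lemma 8.** *Let $(\tilde u,\tilde v)$ be admissible for a minimal profile $(G,Q,v)$, and write $Z=Z(\tilde u,\tilde v)$ and $R=R(\tilde u,\tilde v)$. There is a critical sequence with a minimal profile $(G',R,v')$ such that $\Psi_{G'}(R)\ge\log Z$ and*

$$\Delta_{G'}(s'_m)\le(k-1)L'_m-\log Z+o(1).\tag{15}$$

**Proof.** Take a critical sequence with the given profile, and a $\xi$-successor sequence for the perturbation that defines $(\tilde u,\tilde v)$. By Eq. (11), $p'_m(B)\ge\beta_m^k(Z-o(1))$. Consequently, $L'_m=O(L_m)$ and

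$$Q'_m(D_G>k)=O(\beta_m)=o(1/L'_m).$$

Thus $K_G(Q'_m)\le k+o(1/L'_m)$, and both inequalities in Eq. (14) are equalities. The new profile is therefore minimal, and $Q'$ is supported on $B_k$. Eq. (11) now identifies $Q'=R$.

Property 1 and Eq. (13) give

$$\Delta_{G'}(s'_m)\le\Delta_G(s'_m)\le(k-1)L'_m-\Psi_G(R)+o(1).$$

With Lemma 3(b), this proves Eq. (15). On the other hand, Lemma 7 applied to the successor sequence gives $K_{G'}(Q'_m)\ge k-o(1/L'_m)$. Hence

$$\Delta_{G'}(s'_m)\ge(k-1)L'_m-\Psi_{G'}(R)-o(1).$$

Comparison with Eq. (15) yields $\Psi_{G'}(R)\ge\log Z$. □

The next lemma is the only place where Property 2 is used.

**Lemma 9.** *We have $k=1$, and there is a minimal profile in which $Q$ is a point mass.*

**Proof.** Among the minimal profiles that maximize $\Psi_G(Q)$, choose one that maximizes $\sum_yQ(y)^2$. By Lemma 8, $\log Z(\tilde u,\tilde v)\le\Psi_G(Q)$ for every admissible pair. Lemma 3(a) then shows that

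$$Q=R(u,v),\qquad\Psi_G(Q)=\log Z(u,v),$$

and that $(u,v)$ maximizes $Z$ among the admissible pairs.

Firstly, consider a segment of admissible pairs, with $(u,v)$ in its interior, along which every weight $\mu_{\tilde u,\tilde v}(y)$, $y\in B_k$, is affine. We claim that these weights are constant. Their sum $Z$ is affine with an interior maximum, so it is constant and $R$ is affine. By Lemma 8, each of these distributions $R$ belongs to a minimal profile that maximizes $\Psi$. Hence $\sum_yR(y)^2$ has a maximum at $(u,v)$. By strict convexity of the sum of squares, $R$ is constant, which proves the claim.

Call a variable $i$ *active* if $u_i>0$. The claim has two consequences.

i) *Every inner row used by a solution in the support of $Q$ has value 0 or 1.* Otherwise, varying this row alone changes all the weights affinely, and the weight of that solution is not constant.

ii) *Any two active variables $i$ and $j$ are both sources of some solution in the support of $Q$.* Otherwise, replace $u_i,u_j$ by $u_i+z,u_j-z$ for small $|z|$. Since $Q=R(u,v)$, the weights in $B_k$ outside the support of $Q$ are zero, and they remain zero. Each weight in the support contains at most one of the two modified factors, and at least one weight contains $u_i+z$. This contradicts the claim.

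Secondly, we apply Property 2. Along a subsequence, the topological order that it provides is constant. Apply Eq. (12) with the parent sets $Pa_j$ and $\{i\}$, and divide by $\beta_mL_m$. In the limit,

$$u_j\le Q(j\in Y,\ i\notin Y)\quad\text{whenever $i$ precedes $j$.}\tag{16}$$

Let $i$ be the first active variable in this order. Suppose that there is another one, and let $j$ be the next. Consider any $y$ in the support of $Q$ and any $l\ne i$ that precedes $j$. If $y$ contains no parent of $l$, then $l\notin y$, because $l$ is not active. Otherwise, i) shows that $y_l$ is determined by the parents of $l$. By induction along the order, the part of $y$ that precedes $j$ is empty if $i\notin y$, and is the same set for all $y$ that contain $i$.

By ii), some $y^0$ in the support has both $i$ and $j$ as sources. In particular, $i\in y^0$ and $y^0\cap Pa_j=\emptyset$. It follows that $y\cap Pa_j=\emptyset$ for every $y$ in the support. Therefore

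$$u_j=Q(j\in Y)\ge Q(j\in Y,\ i\notin Y)+Q(y^0),$$

contradicting Eq. (16).

Thus $i$ is the only active variable, so $k=1$ and every solution in the support contains $i$. The same induction, now over all the variables, shows that there is only one such solution. □

### 6.4. Proof of Theorem 2

For the profile of Lemma 9, Eq. (9) gives $Z(u,v)\ge1$. By Eq. (15) with $k=1$, there is a critical sequence $(\sigma_m)$, with some structure $G$, such that $\Delta_G(s_m)\to0$. For large $m$, it satisfies $\beta_m\le\beta_0$ and $\Delta_G(s_m)\le\kappa$.

Starting from $\sigma_m$, repeatedly choose a successor that does not increase $h$. This is possible because $h$ is the mean of its values at the successors. As long as $\beta\le\beta_0$, Lemma 4 and Property 1 show that the next stage again has $\Delta\le\kappa$, and that $\beta$ is multiplied by at least $1/\sqrt\tau>1$. We therefore reach a first stage $\sigma''_m$ with $\beta''_m>\beta_0$, and $h(\sigma''_m)\le h(\sigma_m)\to0$.

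By Lemma 4(a), the population at this stage satisfies

$$E_{p''_m}w_{c^*}=p''_m(B)+\tau p''_m(x)\ge\tau,$$

so its level is at least $c^*$. By the maximality of $c^*$, a failing subsequence of $(\sigma''_m)$ is critical. Lemma 6 then gives $\beta''_m\to0$ along it, a contradiction. Hence $\inf_\sigma h(\sigma)>0$, and the theorem follows. □

### 6.5. From infinite to finite populations

In the finite version of Algorithm 1, each generation draws $N$ independent individuals from $p_t$, and $s_t$ is the empirical distribution of the best $\lceil\tau N\rceil$. We allow the learning rule to satisfy Eq. (2) and Properties 1 and 2 up to additive errors of at most $a_N$, where $a_N\to0$.

This includes the learning rule of $\mathrm{EBNA}_{BIC}$ [15, Section 4.2]. That rule starts from the previous structure and improves the BIC score until no addition or deletion of an arc helps. The BIC penalty per individual is $O(\log N/N)$, so Property 1 holds within this error. If $i$ precedes $j$ in a topological order, adding $i$ to $Pa_j$ lowers the conditional entropy of $X_j$ by at most $O(\log N/N)$. Since $H(X_j\mid X_{Pa_j},X_i)\le H(X_j\mid X_i)$, Property 2 holds within the same error. The Laplace correction of the parameters changes Eq. (2) by $O(1/N)$.

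**Theorem 3.** *Fix an injective $f$, an initial distribution with $p_0(x^*)>0$, an amplitude $0<\varepsilon\le\varepsilon_0$ and learning rules as above. For every $\gamma>0$ there are $T$ and $N_0$ such that, for all $N\ge N_0$, with probability at least $1-\gamma$ all the selected individuals equal $x^*$ in some generation $t\le T$.*

**Proof.** Otherwise, there are $\gamma>0$ and $N_m\to\infty$ for which the probability of this event with $T=m$ is less than $1-\gamma$. Let $\hat p_t$ be the empirical distribution of the population. Draw $\xi_t$ for the rows of all the structures at once, so that it lies in a fixed cube. The processes $(\hat p_t,s_t,G_t,\theta_t,\xi_t)_{t\ge0}$ then take values in a compact metrizable space, and a subsequence converges in distribution.

For each $t$, we have $\hat p_t-p_t\to0$ in probability and $\|s_t-\phi(\hat p_t)\|=O(1/N)$. Eq. (2) and Properties 1 and 2 are closed conditions. The independence of $\xi_t$ from the preceding variables is also preserved in the limit. Hence the limit is a run of Algorithm 1, whose learning rule is the conditional distribution of $(G_t,\theta_t)$ given the past. On the null set of histories where this rule might violate the conditions, we let it fit a complete graph.

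By Theorem 2, there is $T$ such that the event

$$\{\hat p_t(x^*)>\tau\text{ for some }t\le T\}$$

has probability greater than $1-\gamma$ in the limit. This event is open, so the same holds for large $m$ along the subsequence. When it occurs, all the individuals selected in that generation equal $x^*$. This is a contradiction once $m\ge T$. □

## 7. A note on the assumptions

### 7.1. The perturbation

Theorem 2 is false for $\varepsilon=0$. Let $n\ge3$ and $\tau=1/2$, and rank all the solutions of even parity above those of odd parity. From the uniform distribution, truncation selects the uniform distribution on the even solutions. Its variables are pairwise independent, so every fitted tree returns the uniform distribution and the algorithm never moves.

We have not determined whether the unperturbed tree learner reaches the optimum from almost every initial distribution. Results on the avoidance of saddle points by multiplicative updates, such as [18], do not settle this question. Here the saddle points can be degenerate, and the update is discontinuous where the structure changes.

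### 7.2. Tournament selection

Truncation removes the solutions worse than the dominant one, so the structure is determined by the better solutions, however rare they are. A tournament lets some worse solutions survive, and they can hide the better ones permanently. This is consistent with the experiments in [19] on the influence of selection on model accuracy.

**Theorem 4.** *Consider Algorithm 1 with tournaments of size $M\ge2$, with $n\ge4M$, any $\varepsilon\in[0,1]$ and any learning rule that gives each variable at most one parent. Let $f$ be injective with optimum $(1,\dots,1)$, and suppose that, among the other solutions, having fewer ones is always better. Then all runs from a non-empty open set of initial distributions converge to the point mass at $(0,\dots,0)$.*

**Proof.** Let $Y$ be the set of ones of a solution. For a selected distribution $s$, put

$$\alpha=s(Y\ne\emptyset),\qquad\nu=s(|Y|\ge2),\qquad\lambda=\min_is(i\in Y).$$

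Suppose that $\alpha\le a$, $\nu\le a^2$ and $\lambda\ge a^{3/2}$ for some $0<a\le1/2$.

By induction along a topological order, a fitted forest preserves the marginal distributions of its variables and arcs. The perturbation changes probabilities by a factor of at most $e^n$. A set with at least two elements contains an arc or has two sources, and in the latter case Eq. (6) applies. Each fitted factor of $x^*$ is at most $\max\{\alpha,\nu/\lambda\}\le a^{1/2}$. Thus, the next population satisfies

$$p'(Y\ne\emptyset)=O(a),\quad p'(|Y|\ge2)=O(a^2),\quad p'(i\in Y)\ge e^{-n}\lambda,\quad p'(x^*)=O(a^{2M}).$$

The winner of a tournament has at least $j$ ones only if all the participants do, or if one of them is $x^*$. The winner contains $i$ if all the participants do. Hence, for a constant $C\ge2$ depending only on $n$ and $M$,

$$\alpha'\le Ca^M,\qquad\nu'\le Ca^{2M},\qquad\lambda'\ge\lambda^M/C.$$

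For $0<z<1$, consider the condition

$$\alpha\le z/C,\qquad\nu\le(z/C)^2,\qquad\lambda\ge Cz^{3/2}.\tag{17}$$

Taking $a=z/C$, we see that Eq. (17) implies the same condition in the next generation with $z^M$ in place of $z$. It therefore implies $\alpha_t\to0$, and the populations converge as claimed.

Finally, let the variables of $p_0$ be independent, each equal to one with probability $b$. After selection, $\alpha=O(b^M)$, $\nu=O(b^{2M})$ and $\lambda\ge b^M$. For small $b$, Eq. (17) holds strictly with $z=b^{3M/4}$. By continuity, it also holds for all nearby initial distributions. □

For a fixed chain, $(1,\dots,1)$ is a neighbor of $(0,\dots,0)$. Theorem 4 thus gives convergence, from an open set, to a solution that is not a local optimum. Corollary 2 of [12], which excludes such convergence, should accordingly be replaced by the instability statement of Theorem 1(b).

### 7.3. Non-injective functions

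If ties in $f$ are broken by a fixed order on $\mathcal X$, the algorithm sees an injective function. Theorems 2 and 3 then apply, with $x^*$ the preferred maximizer. The proofs do not cover random tie-breaking.

## 8. Conclusions

We have determined how many arcs an infinite-population EDA with truncation selection and slightly perturbed parameters needs in order to reach the optimum of every injective function from every positive initial distribution. The answer is $n(n-1)/2$ for a fixed structure and $n-1$ for a learned one.

The neighborhood systems proposed in [12] explain the difference. A fixed structure imposes one neighborhood, and its local optima trap the algorithm. Under truncation, maximum likelihood learning changes the neighborhood by reducing the number of sources of the better solutions. The learned structure does not have to represent the interactions of the function for this to succeed.

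These results concern the absence of deception, not efficiency. On a uniformly random ranking, any algorithm needs about $2^{n-1}$ evaluations on average merely to sample the optimum. Two questions remain for further research: whether a random initial distribution can replace the perturbation, and for which functions the mechanism described here operates with populations of moderate size.
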